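# Limit Distribution and Uniform Inference for a Nonparametric Maximum Score Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limit distribution of a nonparametric maximum score estimator. The estimator minimizes the empirical cost-sensitive 0–1 loss over all concave policy functions of two covariates, that is, over all convex acceptance regions. It uses no smoothing, sieve or surrogate loss. After scaling by $n^{2/7}$, the error of its boundary converges to a universal stationary process, which we characterize as the unique ground state of a convex curve in planar white noise. We bound the speed of this convergence and show that the limit has mean zero. Averaging the estimator over subsamples therefore yields Gaussian inference, including uniform confidence bands with exact asymptotic coverage. The conditional mean of the score needs only a first-order expansion at the boundary. We also prove the uniform rate $(\log n/n)^{2/7}$ conjectured by Hartigan for convex density contours, find the exact leading term of the regret, and show that the maximized empirical welfare overstates the optimal value by seven times that regret.

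## 1 Introduction

Maximum score estimation (Manski, 1975, 1985), utility-based prediction (Elliott and Lieli, 2013) and empirical welfare maximization (Kitagawa and Tetenov, 2018) all choose an acceptance region by minimizing a weighted 0–1 loss. For parametric families of regions, the sampling theory is well understood. Kim and Pollard (1990) found the cube-root rate and the limit law, and Cattaneo, Jansson and Nagasawa (2020), among others, built inference on it.

Economic theory more often supplies a shape than a functional form. Matzkin (1992, 1993) showed that shape restrictions such as concavity can replace a parametric index, and proved consistency. Rates in integrated losses are known for such classes (Polonik, 1995; Mammen and Tsybakov, 1999). To our knowledge, no counterpart of the Kim–Pollard law has been published for them.

Liu, Liu, Sasaki and Wan (2025; henceforth LLSW) draw attention to this gap and go around it. They replace the 0–1 loss by a strictly convex surrogate and obtain Gaussian uniform inference for its minimizer. That minimizer is a transformation of the conditional mean costs, so it inherits their roughness. With the usual sieve approximation rates, the conditions of LLSW require more than five derivatives when there are two covariates. The appeal of maximum score, however, is that it restricts the decision boundary and leaves the rest of the model nearly free.

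This paper develops the distribution theory of the 0–1 estimator itself, for concave policy functions of two covariates. There are three main findings.

First, the estimated boundary converges at rate $n^{2/7}$ and its slope at rate $n^{1/7}$. The limit is a single stationary process $\mathbb U$, and the model enters only through explicit scale factors. Second, $\mathbb U$ has mean zero, and the approximation error is smaller than every power of $1/\log n$. As a result, Gaussian uniform inference is available under the original loss, with no derivative to estimate. Third, the regret has an exact expansion of order $n^{-4/7}$, and the upward bias of the maximized empirical welfare is asymptotically seven times as large.

| Acceptance regions | Rate | Limit law of the 0–1 estimator |
|---|---|---|
| Half-spaces | $n^{-1/3}$ | Kim and Pollard (1990) |
| Ellipsoids and other small classes | $n^{-1/3}$ | Nolan (1991); Berthet and Einmahl (2022) |
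| All planar convex sets | $n^{-2/7}$ | This paper |

*Table 1: Relation to the literature.*

The closest earlier work is summarized in Table 1. Hartigan (1987) proposed the same estimator for density contours and conjectured the uniform rate $(\log n/n)^{2/7}$. Polonik (1995) proved the rate $n^{-2/7}$ in measure. Groeneboom, Jongbloed and Wellner (2001) found the limit law for convex least squares, starting from first-order conditions that have no analogue under the 0–1 loss. Horowitz (1992), Chen, Chen and Gao (2025) and Liu, Liu, Sasaki and Wan (2026) obtain Gaussian limits by smoothing, by plugging in a smooth regression, and by restricting the design, respectively.

Our limit problem is related to the study of elastic curves in a Brownian potential (Otto, Palmieri and Wagner, 2025). Here a convexity constraint takes the place of the elastic energy. We borrow three general ideas. Rare stretches of noise that force minimizers together appear in E, Khanin, Mazel and Sinai (2000). Perturbing the noise and using convexity of the optimal value goes back to Aizenman and Wehr (1990) and Kim and Pollard (1990). Averaging cube-root estimators over subsamples is studied by Shi, Lu and Song (2018) and Banerjee, Durot and Sen (2019).

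Section 2 sets up the problem, and Section 3 explains the obstacles. Section 4 identifies the limit process. Sections 5 and 6 treat the optimal policy and its value. Section 7 concludes. All proofs are in the appendix.

## 2 Setup and Examples

Let $(X_i,\psi_i)$, $i=1,\dots,n$, be i.i.d., with $X_i$ in a compact convex set $\mathcal X\subset\mathbb R^2$. The score $\psi=\psi^--\psi^+$ is the cost of rejecting minus the cost of accepting. Minimizing the cost-sensitive risk over $g$ amounts to maximizing $\mathbb E[\psi\mathbf 1\{g(X)\ge0\}]$. As $g$ ranges over continuous concave functions, $\{g\ge0\}$ ranges over the class $\mathcal G$ of compact convex subsets of $\mathcal X$.

We write $|G|$ for area and allow a known price $\lambda\ge0$ per unit area. Define

$$
V(G)=\mathbb E[\psi\mathbf 1\{X\in G\}]-\lambda|G|,\qquad 
V_n(G)=\frac1n\sum_{i=1}^n\psi_i\mathbf 1\{X_i\in G\}-\lambda|G| .
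$$

The estimator $\widehat G$ is any measurable maximizer of $V_n$ over $\mathcal G$. With $p$ the density of $X$, put

$$
m(x)=\mathbb E[\psi\mid X=x]\,p(x)-\lambda,\qquad v(x)=\mathbb E[\psi^2\mid X=x]\,p(x).
$$

**Assumption 2.1.** The score $\psi$ and the density $p$ are bounded. There is $G_*\in\mathcal G$ with $m\ge0$ on $G_*$ and $m\le0$ on $\mathcal X\setminus G_*$.

Thus $G_*$ is optimal. We write $V_0=V(G_*)$. In the first three examples, $\lambda=0$.

### 2.1 Example I: Maximum Score

Let $Y=\mathbf 1\{g_*(X)+\varepsilon\ge0\}$, with $g_*$ continuous and concave and $\mathrm{Median}(\varepsilon\mid X)=0$. Take $\psi=2Y-1$. Then $G_*=\{g_*\ge0\}$ and $v=p$. ▲

### 2.2 Example II: Expected Utility Maximization

For a binary action $a$ with bounded utility $u(a,Y,X)$, take $\psi=u(1,Y,X)-u(-1,Y,X)$. ▲

### 2.3 Example III: Welfare Maximization

Consider an experiment with treatment $A$, bounded outcome $Y$, and known propensity score $\pi$ bounded away from 0 and 1. Take $\psi=AY/\pi(X)-(1-A)Y/(1-\pi(X))$. Then $V(G)$ is the welfare gain from treating $G$. ▲

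### 2.4 Example IV: Density Contours

With $\psi\equiv1$ and $\lambda>0$, $\widehat G$ is Hartigan's excess mass estimator of $\{p\ge\lambda\}$. ▲

## 3 Issues

### 3.1 A Different Rate

Convexity allows a strictly curved boundary to move by about $\ell^2$ along a stretch of length $\ell$. Such a move lowers $V$ by about $\ell^5$ and changes the noise in $V_n$ by about $(\ell^3/n)^{1/2}$. The two balance at $\ell\asymp n^{-1/7}$, which suggests errors of order $n^{-2/7}$. A bound on integrated loss does not confirm this at a given point, since one stretch carries a vanishing share of the total.

### 3.2 No Limit Objective to Maximize

In the parametric case, the rescaled criterion converges to a process with a unique maximizer. Here the rescaled boundary becomes infinitely long and the maximized criterion diverges, so the argmax theorem does not apply. Convexity also links each stretch of the boundary to its neighbors. A limit law can exist only if the influence of distant stretches dies out. Proving this is the main task.

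## 4 Identification of the Limit

Let $W$ be Gaussian white noise on $\mathbb R^2$. We use a version that is continuous, with respect to area of the symmetric difference, on the convex subsets of each bounded set (Lemma B.1). Put $q(t)=t^2/2$ and

$$
\Xi(C)=W(C)+\int_C(y-q(t))\,dt\,dy .
$$

For a convex function $F$ on a compact interval $I$, define

$$
H_I(F)=\Xi(E_F)-\Xi(E_q)=W(E_F)-W(E_q)-\tfrac12\int_I(F-q)^2 ,
$$

where $E_F$ and $E_q$ are the epigraphs over $I$, cut off at any common height above both graphs.

Call $F$ **$\eta$-optimal on $I$** if $H_I(Z)\le H_I(F)+\eta$ for every convex $Z$ that equals $F$ near both endpoints of $I$. This property passes to subintervals. A **ground state** is a convex $F:\mathbb R\to\mathbb R$ that is $0$-optimal on every compact interval and satisfies $F(t)-q(t)=o(t^2)$ as $|t|\to\infty$. Some growth condition is needed, because an affine function has no competitors.

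**Theorem 4.1 (Limit Process).** *Almost surely there is exactly one ground state $\mathbb F$. The process $\mathbb U=\mathbb F-q$ has the following properties.*

1. *It is stationary and mixing, and $\mathbb P(\sup_{|t|\le1}|\mathbb U(t)|>z)\le Ce^{-cz^{7/2}}$.*
2. *The law of $\mathbb U(0)$ has no atoms, and $\mathbb U$ is almost surely differentiable at $0$.*
3. *With $\varsigma^2=\mathbb E\,\mathbb U(0)^2$,*
$$
\mathbb E\,\mathbb U(0)=0\qquad\text{and}\qquad \mathbb E\,H_{[0,1]}(\mathbb F)=\tfrac72\varsigma^2 .
$$

The law of $\mathbb U$ involves no unknown parameter. It is the nonparametric counterpart of Chernoff's distribution. The proof obtains it as the limit of maximizers on long finite intervals, so it can be simulated.

The zero mean is not due to a sign symmetry, since the convexity constraint is one-sided. It comes from invariance of the constraint under vertical translation.

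## 5 Estimation and Inference for the Optimal Policy

### 5.1 Estimation of the Decision Boundary

We work on an arc of $\partial G_*$, with coordinates rotated so that the arc is a lower boundary.

**Assumption 5.1 (Regular Arc).** There are a rectangle $\mathcal R=[a_1,b_1]\times[a_2,b_2]\subset\mathcal X$ and an exponent $\gamma\in(0,1]$ such that:

1. **(Curvature)** $G_*\cap\mathcal R=\{x\in\mathcal R:x_2\ge f_*(x_1)\}$, where $f_*:[a_1,b_1]\to(a_2,b_2)$ and $\kappa=f_*''$ is positive and $\gamma$-Hölder.
2. **(Variance)** $v$ is positive and $\gamma$-Hölder on $\mathcal R$.
3. **(Margin)** $m\ne0$ almost everywhere on $\mathcal R$. For a positive $\gamma$-Hölder function $\beta$ and all $x\in\mathcal R$,
$$
|m(x)-\beta(x_1)(x_2-f_*(x_1))|\le C|x_2-f_*(x_1)|^{1+\gamma}.
$$

The exponent $\gamma$ may be arbitrarily small and need not be known. The assumption does not require $m$ to be continuous off the boundary.

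The estimated boundary is

$$
\widehat f(x_1)=\min\{x_2\in[a_2,b_2]:(x_1,x_2)\in\widehat G\},
$$

with value $b_2$ if the set is empty. From now on, $x$ denotes a point of a fixed compact interval $\mathcal I\subset(a_1,b_1)$, and $v(x)$ stands for $v(x,f_*(x))$.

### 5.2 Large Sample Theory

Define the horizontal scale, the vertical scale and the local error process by

$$
\ell_n(x)=\Big(\frac{v(x)}{n\beta(x)^2\kappa(x)^3}\Big)^{1/7},\qquad 
w_n(x)=\kappa(x)\ell_n(x)^2,\qquad 
U_{n,x}(t)=\frac{(\widehat f-f_*)(x+\ell_n(x)t)}{w_n(x)} .
$$

**Theorem 5.1 (Limit Distribution).** *Let Assumptions 2.1 and 5.1 hold, and fix $A<\infty$. For all large $n$ and every $x\in\mathcal I$:*

1. *$\mathbb P(\sup_{|t|\le1}|U_{n,x}(t)|>z)\le Ce^{-cz^{7/2}}$ for all $z>0$, with $c$ and $C$ independent of $n$ and $x$.*
2. *The sample can be coupled with $\mathbb U$ so that*
$$
\mathbb E\sup_{|t|\le A}|U_{n,x}(t)-\mathbb U(t)|\le\exp\{-(\log n)^{1/60}\}.
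$$

*Consequently, for either one-sided derivative $\widehat f'$, and with $v,\kappa,\beta$ evaluated at $x$,*

$$
\begin{pmatrix}n^{2/7}(\widehat f(x)-f_*(x))\\ n^{1/7}(\widehat f'(x)-f_*'(x))\end{pmatrix}
\to_d
\begin{pmatrix}(v^2\kappa/\beta^4)^{1/7}\,\mathbb U(0)\\ (v\kappa^4/\beta^2)^{1/7}\,\mathbb U'(0)\end{pmatrix},
$$

*and $\sup_{\mathcal I}|\widehat f-f_*|=O_p((\log n/n)^{2/7})$.*

In Example I, the slope is the marginal rate of substitution along the indifference curve $\{g_*=0\}$. In Example IV, the last bound, applied to finitely many arcs covering the contour, is Hartigan's conjectured rate. The exponent $1/60$ has not been optimized.

**Remark 1.** The proof uses only that $\mathcal G$ consists of convex sets, contains $G_*$, and permits local convex changes of the boundary. The results of this section therefore also hold for epigraphs of convex functions, or of monotone convex functions, when $G_*$ has that form. ▲

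### 5.3 Bootstrap Inference

Split the sample into $B$ disjoint batches of size $\lfloor n/B\rfloor$, and compute $\widehat f_1,\dots,\widehat f_B$. Let $\bar f(x)$ and $\widehat s(x)$ be their sample mean and standard deviation. With independent standard normal multipliers $e_j$, define

$$
t_n(x)=\frac{\sqrt B\,(\bar f(x)-f_*(x))}{\widehat s(x)},\qquad 
t_n^*(x)=\frac{1}{\sqrt B}\sum_{j=1}^B e_j\frac{\widehat f_j(x)-\bar f(x)}{\widehat s(x)} .
$$

Let $\widehat c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_{\mathcal I}|t_n^*|$ given the data.

**Theorem 5.2 (Pointwise and Uniform Inference).** *Let Assumptions 2.1 and 5.1 hold.*

1. *For fixed $B\ge2$, $t_n(x)$ converges in distribution to the $t$-statistic of $B$ independent copies of $\mathbb U(0)$. This law is continuous and free of nuisance parameters.*
2. *If $B\to\infty$ and $B\le(\log n)^\nu$ for some $\nu$, then $t_n(x)\to_d\mathcal N(0,1)$.*
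3. *If $B=\lceil(\log n)^\nu\rceil$ with $\nu>7$, then*
$$
\mathbb P\Big\{|\bar f(x)-f_*(x)|\le\widehat c_{1-\alpha}\,\widehat s(x)/\sqrt B\ \text{ for all }x\in\mathcal I\Big\}\to1-\alpha ,
$$
*and the width of this band is $o_p(n^{-2/7})$, uniformly on $\mathcal I$.*

Within the strip over $\mathcal I$ in $\mathcal R$, points above the band are simultaneously certified for acceptance, and points below it for rejection. The condition $\nu>7$ comes from the high-dimensional central limit theorem. It is an asymptotic sufficient condition and is not meant as a rule for finite samples.

## 6 Estimation and Inference for the Optimal Policy Value

Suppose that every point of $\partial G_*$ lies in the interior of a regular arc, after a rotation. Define

$$
\Gamma=\int_{\partial G_*}\Big(\frac{v^4k^2}{|\nabla m|}\Big)^{1/7}ds ,
$$

where $k$ is curvature and $ds$ is arc length. On an arc, this equals $\int(v^4\kappa^2/\beta)^{1/7}dx$.

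**Theorem 6.1 (Regret and Optimism).** *Under this condition and Assumption 2.1,*

$$
n^{4/7}\,\mathbb E[V_0-V(\widehat G)]\to\tfrac12\varsigma^2\Gamma,\qquad 
n^{4/7}\,\mathbb E[V_n(\widehat G)-V_0]\to\tfrac72\varsigma^2\Gamma .
$$

*Moreover, $\sqrt n\,(V_n(\widehat G)-V_0)\to_d\mathcal N\big(0,\mathrm{Var}(\psi\mathbf 1\{X\in G_*\})\big)$.*

The normal limit also follows from Donsker theory. The two expansions are new. They show that the bias of the usual interval, relative to its standard error, disappears only at rate $n^{-1/14}$.

**Remark 2.** The ratio seven does not depend on the model, which permits a simple correction. Let $\lambda=0$, and let $V_n^{\rm loo}=n^{-1}\sum_i\psi_i\mathbf 1\{X_i\in\widehat G_{-i}\}$, where $\widehat G_{-i}$ omits observation $i$. Its bias is minus the expected regret at sample size $n-1$. Hence $\frac18V_n(\widehat G)+\frac78V_n^{\rm loo}$ has bias $o(n^{-4/7})$. For Chernoff's problem, the corresponding ratio is three (Janson, 2013). ▲

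## 7 Conclusion

The 0–1 estimator over convex regions has a universal limit law at rate $n^{2/7}$. The law is centered, and this makes Gaussian uniform inference possible without changing the loss.

The analysis covers two covariates, a strictly curved boundary, and observed scores. With three or more covariates, convex sets no longer form a Donsker class, and a different theory is needed. Flat boundaries and estimated propensity scores are not treated here.

# Appendix

## A Proofs

Constants $c,C>0$ may change from line to line. Suprema over convex sets can be taken over countable subclasses, so they are measurable.

### A.1 Proofs for Section 4

The map $\Theta_s(t,y)=(t+s,\,y+st+s^2/2)$ preserves area, convexity and $y-q(t)$. Every statement at the origin therefore has a version centered at $s$.

The first two lemmas are deterministic. In them, $\varphi$ is a $C^2$ function with $1/2\le\varphi''\le2$.

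**Lemma A.1 (Splicing).** *(a) If $F$ is convex and $|F-\varphi|\le r^2$ on $[t-r,t+r]$, then both one-sided derivatives of $F-\varphi$ at $t$ are at most $3r$ in absolute value.*

*(b) Let $F_1,F_2$ be convex and within $r^2$ of $\varphi$ on $[s-4r,s+4r]$. On this interval there is a convex $Z$ with $Z=F_1$ for $t\le s-3r$, $Z=F_2$ for $t\ge s+3r$, and $|Z-\varphi|\le55r^2$.*

**Proof.** (a) Let $l$ be a supporting line of $F$ at $t$, and put $k=l-\varphi$. Then $k\le r^2$, $k(t)\ge-r^2$ and $k''\ge-2$. Hence $r^2\ge k(t\pm r)\ge-2r^2\pm rk'(t)$.

(b) Let $l_1$ support $F_1$ at $a=s-3r$, and let $l_2$ support $F_2$ at $b=s+3r$. The function $k=l_1-\varphi$ has $k''\le-1/2$, so

$$
k(b)\le2k(s)-k(a)-\tfrac92r^2\le-r^2 .
$$

Thus $l_1(b)\le F_2(b)$, and likewise $l_2(a)\le F_1(a)$. Setting $Z=\max(l_1,l_2)$ on $[a,b]$ gives a convex function. On $[a,b]$ we have $Z-\varphi\le r^2$, and part (a) gives $Z-\varphi\ge k\ge-r^2-18r^2-36r^2$. ∎

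For an absolute constant $L\ge10$, fixed in the next proof, define the nested parallelograms

$$
\Pi(s,r)=\{(t,y):|t-s|\le4Lr,\ |y-\varphi(s)-\varphi'(s)(t-s)|\le(16L^2+110)r^2\}.
$$

The next lemma applies to any criterion $H_I(F)=\Xi(E_F)-\Xi(E_\varphi)$ with $\Xi(C)=\omega(C)+\int_Cd$. Here $\omega$ is $W$ or a signed measure, and $1/2\le d(t,y)/(y-\varphi(t))\le2$ on $\Pi(s,S)$. Put

$$
N(s,r)=\sup\{|\omega(C)|:C\subset\Pi(s,r)\text{ convex}\},\qquad \epsilon_0=1/(9L^2).
$$

**Lemma A.2 (Localization).** *Let $F$ be $\eta$-optimal on $I=[s-4LS,s+4LS]$, with $|F-\varphi|\le S^2$ there. If $2N(s,r)+\eta<r^5/60$ for all $r\in[R,S]$, then*

$$
|F(t)-\varphi(t)|\le R^2+\epsilon_0(t-s)^2\quad\text{on }I .
$$

**Proof.** Put $u=F-\varphi$. Let $s^*$ maximize $|u(t)|-\epsilon_0(t-s)^2$ over $I$, and put $r^2=|u(s^*)|\le S^2$. It suffices to rule out $r\ge R$.

The maximum is nonnegative, so $|s^*-s|\le3Lr$. The window $[s^*-Lr,s^*+Lr]$ thus lies in $I$, and on it $|u|\le r^2+7\epsilon_0L^2r^2\le2r^2$.

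Write $D(F)=\int\!\int_{\varphi(t)}^{F(t)}d\,dy\,dt$ for the deterministic loss on the window. It lies between $\frac14\int u^2$ and $\int u^2$. We construct a competitor $Z$ on the window with

$$
|Z-\varphi|\le110r^2,\qquad D(F)-D(Z)\ge r^5/60 .
$$

The two epigraphs then differ only inside $\Pi(s,r)$. So $Z$ gains at least $r^5/60-2N(s,r)>\eta$, a contradiction.

By translating and scaling, assume $s^*=0$ and $r=1$. Lemma A.1(a) shows that $u$ is $5$-Lipschitz on $[-L+2,L-2]$. Hence $\int_{-1}^1u^2\ge2/15$.

Suppose that $|u|\le\rho^2$ on two disjoint intervals of radius $4\rho$, centered at $s_-<s_+$. Splice $F$ to $\varphi$ at $s_-$ and back at $s_+$. The result satisfies

$$
D(F)-D(Z)\ge\tfrac14\int_{s_-}^{s_+}u^2-C_1\rho^5,\qquad C_1=12\cdot55^2 .
$$

If $\frac14\int_{-L+6}^{L-6}u^2\ge2^{5/2}C_1+1$, take $\rho=\sqrt2$ and $s_\pm=\pm(L-6)$.

Otherwise this integral is bounded by a constant that does not depend on $L$. Fix $\rho$ by $C_1\rho^5=1/60$, and divide $[1,L-6]$ into intervals of length $8\rho$. By the Lipschitz bound, each interval on which $|u|$ exceeds $\rho^2$ contributes a fixed positive amount to the integral. For large $L$, some interval therefore has $|u|\le\rho^2$ throughout. The same holds on the negative side. Splicing at the two midpoints gains at least $1/30-1/60$. ∎

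For the rest of this subsection, $\varphi=q$ and $\omega=W$. Define

$$
\varrho(s)=\inf\{R\ge1:2N(s,r)+1<r^5/60\text{ for all }r\ge R\}.
$$

Since $|\Pi(s,r)|=Cr^3$, Lemma B.1 and a union bound over dyadic $r$ give

$$
\mathbb P(\varrho(s)>z)\le Ce^{-cz^7}.\tag{A.1}
$$

In particular, $\varrho(s)=O(\log|s|)$ along the integers, almost surely.

The next lemma is the key step. It constructs an event on which all nearly optimal curves can be moved onto one fixed segment at very small cost.

**Lemma A.3 (Bottleneck).** *Let $\delta$ be small, $\Lambda=\log(1/\delta)$, $S\ge\Lambda^{13}$ and $I=[-5LS,5LS]$. There is an event $\mathcal E$, determined by $W$ on $I\times\mathbb R$, with $\mathbb P(\mathcal E)\ge\exp(-\Lambda^{38})$, on which the following holds. If $F$ is $\sqrt\delta$-optimal on $I$ and $|F-q|\le S^2$ there, then some convex $\widetilde F$ satisfies*

$$
\widetilde F=F\text{ off }[-S,S],\qquad \widetilde F=\tfrac12\text{ on }[-\tfrac12,\tfrac12],\qquad H_I(\widetilde F)\ge H_I(F)-\delta^{1/4}.
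$$

**Proof.** *Step 1: the event.* Put $R=\Lambda^4$, $K=\Lambda^{18}$ and $D=5LR$. Define

$$
\xi(t,y)=K\,\frac{\operatorname{sgn}(y-\frac12)}{(|y-\frac12|\vee\delta)^{1/2}}\,\mathbf 1\{|t|\le1,\ |y-\tfrac12|\le1\}.
$$

Then $\|\xi\|_1\le8K$ and $\|\xi\|_2^2=4K^2(1+\Lambda)$. Write $W^0(C)=W(C)-\int_C\xi$, and let $N^0$ be the supremum $N$ computed from $W^0$. Let $\mathcal E$ be the event that

- (a) $N^0(s,r)\le C_0r^2$ for $s\in\{0,\pm D\}$ and $1\le r\le S$;
- (b) $|W^0(C)|\le C_0\sqrt{\Lambda(|C|\vee\delta)}$ for every convex $C$ in the centered disc of radius $R^3$.

White noise itself satisfies (a) and (b) with probability at least $1/2$ when $C_0$ is large. For (a), use Lemma B.1 over dyadic $r$. For (b), recall that a convex set lies in a rectangle of at most twice its area. Thickening and rounding these rectangles gives a fixed family of $e^{C\Lambda}$ rectangles, such that each $C$ lies in a member of area $O(|C|\vee\delta)$. Apply Lemma B.1 to each member.

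Lemma B.2 now gives $\mathbb P(\mathcal E)\ge\frac14e^{-\|\xi\|_2^2}\ge\exp(-\Lambda^{38})$.

Work on $\mathcal E$, and put $h=F-\frac12$. Up to a constant, the contribution of $\xi$ to $H_I(F)$ is $-K\int_{-1}^1\chi(|h|)$, where

$$
\chi(a)=\int_0^{a\wedge1}(y\vee\delta)^{-1/2}dy\ge\sqrt{a\wedge1}-\sqrt\delta .
$$

We will use the following fact about convex $h$. If $\int_{-s}^s\sqrt{|h|\wedge1}\le\iota<\Delta/4$, then

$$
\sup_{|t|\le s-\Delta}|h(t)|\le48\,\iota^2/\Delta^2.\tag{A.2}
$$

Indeed, each subinterval of length $\Delta/4$ contains a point where $|h|\le b=(4\iota/\Delta)^2$. Interpolating between such points gives $h(t)\le b$. Extrapolating from such points in $[t,t+\Delta/4]$ and $[t+\Delta/2,t+3\Delta/4]$ gives $h(t)\ge-3b$.

*Step 2: an initial bound.* We have $N\le N^0+8K$ and $K=o(R^5)$. Lemma A.2 gives

$$
|F(t)-q(t)|\le R^2+\epsilon_0t^2\qquad(|t|\le4LS).\tag{A.3}
$$

For $r\le R$, the sets $\Pi(\pm D,r)$ miss the support of $\xi$. So Lemma A.2 applies at $\pm D$ with an absolute constant in place of $R$.

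Splice $F$ at $\pm D$ to the convex function $\max(q,\frac12)$. This competitor has bounded deterministic loss and incurs no loss from $\xi$. Its $W^0$ term differs from that of $F$ by at most $2N^0(0,2R)$. Near-optimality of $F$ yields $K\int_{-1}^1\chi(|h|)\le CR^2$. By (A.2), $|h|\le1$ on $[-\frac34,\frac34]$.

*Step 3: flattening.* Suppose $|h|\le a$ on $[-s,s]$, where $\frac12\le s\le\frac34$ and $\delta\le a\le1$. Define $z=0$ on $[-s,s]$, and extend it to the right as follows. Put

$$
k=0\ \text{ if }h(s)\le0,\qquad k=\max\Big\{0,\inf_{t>s}\frac{h(t)}{t-s}\Big\}\ \text{ otherwise}.
$$

Let $t_1$ be the last $t\ge s$ with $h(t)\le k(t-s)$. Set $z(t)=k(t-s)$ on $[s,t_1]$ and $z=h$ afterwards. Extend to the left in the same way. Then $z$ is convex and lies between $0$ and $h$ at every point.

By (A.3), $k\le h(s+R)_+/R\le CR$ and $h(t)\ge t^2/4-2R^2$. Hence $t_1\le CR$.

On $[s,t_1]$, convexity gives $h-z\le a$. If $k>0$, then $h\ge z$ there. If $k=0$, extrapolation from $0$ and $s$ gives $h(t)\ge-a-4a(t-s)$. Thus $|h-z|\le CRa$.

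The function $z$ is linear on each of the three modified pieces. So the epigraphs of $F$ and $Z=z+\frac12$ differ inside three parallelograms of area at most $CR^2a$, on which $|y-q(t)|\le CR^2$. By (b), the $W^0$ term changes by at most $CR\sqrt{\Lambda a}$. The deterministic term changes by at most $CR^4a$. Therefore

$$
H_I(Z)-H_I(F)\ge K\int_{-s}^s\chi(|h|)-CR^4\sqrt a .\tag{A.4}
$$

*Step 4: iteration.* The left side of (A.4) is at most $\sqrt\delta$, and $R^4/K=\Lambda^{-2}$. Hence

$$
\int_{-s}^s\sqrt{|h|}\le C\Lambda^{-2}\sqrt a+3\sqrt\delta .
$$

Apply (A.2) with $\Delta=1/(4\Lambda)$. On $[-s+\Delta,s-\Delta]$ we get

$$
|h|\le C(\Lambda^{-2}a+\Lambda^2\delta)\le\max(e^{-2}a,\Lambda^3\delta).
$$

Start from $s=\frac34$ and $a=1$, and repeat $\lfloor\Lambda\rfloor$ times. This gives $|h|\le\Lambda^3\delta$ on $[-\frac12,\frac12]$. A last application of Step 3 produces $\widetilde F$. By (A.4), its loss is at most $CR^4\sqrt{\Lambda^3\delta}\le\delta^{1/4}$. ∎

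Let $\mathcal D_T$ be the compact class of convex functions that equal $q$ outside $[-2T,2T]$. Let $F^T$ be a measurable maximizer of $H_{[-2T,2T]}$ over it.

With probability $1-e^{-cT}$ we have $N(0,T)\le T^2$. On this event, comparison with $q$ gives $\int(F^T-q)^2\le4T^2$. Since $F^T-q$ is $4T$-Lipschitz, $|F^T-q|\le CT$. Lemma A.2 with $S=T/(4L)$ then gives

$$
|F^T(t)-q(t)|\le\varrho(s)^2+(t-s)^2\qquad(|s|\le T,\ |t-s|\le T).\tag{A.5}
$$

Call a convex function **$T$-admissible** if it is $T^{-1/2}$-optimal on $[-T,T]$ and within $\sqrt T$ of $q$ there. By (A.1) and (A.5), $F^T$ is $T$-admissible with probability $1-O(1/T)$.

**Proposition A.4 (Stability).** *Let $\varepsilon_T=\exp\{-(\log T)^{1/50}\}$, with $T$ large. With probability at least $1-\varepsilon_T$, any two $T$-admissible functions differ by at most $\varepsilon_T$ on $[-1,1]$.*

**Proof.** Take $S=T^{1/4}$ and $\delta=\exp\{-(\log T)^{1/40}\}$. Consider the events of Lemma A.3 centered at the nonzero multiples of $11LS$ in $[-T/2,T/2]$. They are independent, and each has probability at least $T^{-1/4}$. There are at least $cT^{3/4}$ of them on each side of zero. With probability $1-O(1/T)$, one occurs at some $s_-<0$, one occurs at some $s_+>0$, $F^T$ is admissible, and $\varrho(0)\le\log T$. Work on this event.

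Let $F$ be admissible. Modify both $F$ and $F^T$ at $s_\pm$ by Lemma A.3. The modified functions agree near $s_\pm$, so their pieces over $[s_-,s_+]$ can be exchanged. This produces a competitor $Z'$ for $F$, and a function $Z\in\mathcal D_T$ that equals $F$ on $[-2,2]$. On $[-T,T]$,

$$
H(Z)+H(Z')\ge H(F)+H(F^T)-4\delta^{1/4},\qquad H(Z')\le H(F)+T^{-1/2}.
$$

Thus $Z$ attains the maximum over $\mathcal D_T$ up to $\eta=5\delta^{1/4}$.

Next we show that such near-maximizers are close to each other. For a rectangle $Q$, put

$$
\mathsf a(Z)=|E_Z\cap Q|-|E_q\cap Q|,\qquad \Psi(\theta)=\max_{Z\in\mathcal D_T}\{H(Z)+\theta\,\mathsf a(Z)\}.
$$

Any two $\eta$-maximizers satisfy, for $\theta>0$,

$$
|\mathsf a(Z_1)-\mathsf a(Z_2)|\le\Omega_Q:=\theta^{-1}\{\Psi(\theta)+\Psi(-\theta)-2\Psi(0)+2\eta\}.
$$

The difference $\Psi(\theta)-\Psi(0)$ is a function of $W$ bounded by $\theta|Q|$. The difference $\Psi(0)-\Psi(-\theta)$ is the same function of $W-\theta\mathbf 1_Q$. By Lemma B.2, their expectations differ by at most $2\theta^2|Q|^{3/2}$. Choosing $\theta=\sqrt\eta$ gives

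$$
\mathbb E\,\Omega_Q\le2\sqrt\eta\,(1+|Q|^{3/2}).
$$

By Lemma A.2, admissible functions are bounded by $M=2\log^2T$ on $[-2,2]$. They are therefore $2M$-Lipschitz on $[-1,1]$. Divide $[-1,1]$ into intervals $J$ of equal length $\Delta\asymp\delta^{1/32}$, and take $Q=J\times[-M,M]$. By Markov's inequality, all the $\Omega_Q$ are at most $\Delta^2$, except with probability $C\delta^{1/32}\log^3T$.

In that case the average of $F-F^T$ on each $J$ is at most $\Delta$ in absolute value. So $|F-F^T|\le CM\Delta$ on $[-1,1]$. Both this distance and the exceptional probability are $o(\varepsilon_T)$. ∎

**Proof of Theorem 4.1.** *Existence.* Since $\sum_j\varepsilon_{2^j}<\infty$, we may apply Proposition A.4 at each integer center, together with (A.5) and the Borel–Cantelli lemma. Almost surely, $F_j=F^{2^j}$ converges locally uniformly to a convex function $\mathbb F$. It satisfies

$$
|\mathbb F(t)-q(t)|\le\varrho(s)^2+(t-s)^2\qquad(s\in\mathbb Z,\ t\in\mathbb R).\tag{A.6}
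$$

This gives the growth condition and the tail bound.

To check optimality, let a convex $Z$ equal $\mathbb F$ outside a compact subset of $(a,b)$, where $a$ and $b$ are points of differentiability of $\mathbb F$. Obtain $\underline F_j$ from $F_j$ by replacing it on $(a,b)$ with the maximum of its supporting lines at $a$ and $b$. On $[a-1,b+1]$, put

$$
Z_j=\max\Big\{\underline F_j,\ Z-\sup_{[a-1,b+1]}|F_j-\mathbb F|\Big\}.
$$

Then $Z_j$ is convex and equals $F_j$ outside $(a,b)$. It converges uniformly to $Z$, because the tangents of $\mathbb F$ at $a$ and $b$ lie below $Z$. Optimality of $F_j$ and continuity of $H$ give $H(Z)\le H(\mathbb F)$.

*Uniqueness and part 1.* For any ground state, Lemma A.2 applies with all large $S$ and gives (A.6). So it is $T$-admissible at each integer center for all large $T$. Proposition A.4 shows that it equals $\mathbb F$.

By uniqueness, transforming $W$ by $\Theta_s$ shifts $\mathbb U$ by $s$. White noise is stationary and mixing under these maps, and hence so is $\mathbb U$.

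*Part 2.* A convex function has a second-order Taylor expansion at almost every point. At almost every point of a level set of $\mathbb U$, the first and second Taylor coefficients of $\mathbb U$ vanish. Stationarity and Fubini's theorem transfer these facts to $t=0$. Thus $\mathbb U$ is almost surely differentiable at $0$. Moreover, for fixed $a$, almost surely on $\mathcal A=\{\mathbb U(0)=a\}$,

$$
F_r(t):=\frac{\mathbb F(rt)-a}{r^2}\to q(t)\quad\text{locally uniformly as }r\downarrow0 .
$$

Let $W_r(C)=r^{-3/2}W(\{(rt,a+r^2y):(t,y)\in C\})$, which is again white noise. The competitor $\max(F_r,1)$ changes the deterministic term by $O(r^3)$. Optimality therefore gives $W_r(\{F_r\le y\le1\})\ge-O(r^{3/2})$ on $\mathcal A$.

The law of the modulus of continuity of $W_r$ does not depend on $r$. So $\zeta_r=W_r(\{q\le y\le1\})$ satisfies $\mathbb P(\mathcal A,\ \zeta_r<-1)\to0$. But $\zeta_r$ has a fixed nondegenerate normal law, and it depends only on noise in a set shrinking to a point. It is thus asymptotically independent of $\mathcal A$. Hence $\mathbb P(\mathcal A)=0$.

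*Part 3.* By (A.6) and the definition of $\varrho$,

$$
|H_{[0,1]}(\mathbb F)|\le C\varrho(0)^5.\tag{A.7}
$$

So $\mathfrak e=\mathbb E H_{[0,1]}(\mathbb F)$ is finite. For $\mu>0$ and $a\in\mathbb R$, let $H^{\mu,a}$ have the same noise term as $H$, and deterministic loss $\frac\mu2\int(F-q-a)^2$.

The substitution $F(t)=a+\mu^{-4/7}\widetilde F(\mu^{2/7}t)$ turns $H^{\mu,a}$ into $\mu^{-3/7}$ times the original criterion for a new white noise, plus a centered term that does not depend on $F$. Hence $H^{\mu,a}$ has a ground state, whose mean value per unit length is $\mu^{-1/7}\mathfrak e$.

Splice $\mathbb F$ into this ground state on $[-T,T]$. By stationarity, the two splicing costs are $O_p(1)$ as $T\to\infty$. Optimality and the ergodic theorem give

$$
\mu^{-1/7}\mathfrak e\ \ge\ \mathfrak e+\tfrac12\mathbb E\,\mathbb U(0)^2-\tfrac\mu2\mathbb E(\mathbb U(0)-a)^2 .
$$

Equality holds at $(\mu,a)=(1,0)$, so the derivatives of the two sides agree there. The derivative in $a$ gives $\mathbb E\,\mathbb U(0)=0$. The derivative in $\mu$ gives $\mathfrak e/7=\varsigma^2/2$. ∎

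### A.2 Proofs for Section 5

All bounds below are uniform over $x$ in a slightly larger interval than $\mathcal I$. Write $\ell,w,v,\beta$ for the values at $x$, and define

$$
A_n(t,y)=\big(x+\ell t,\ f_*(x)+f_*'(x)\ell t+wy\big),
$$

$$
W_n(C)=(nv\ell w)^{-1/2}\sum_{i=1}^n\big(\psi_i\mathbf 1\{X_i\in A_nC\}-\mathbb E[\psi\mathbf 1\{X\in A_nC\}]\big).
$$

Put $d_n=(m\circ A_n)/(\beta w)$ and $\Xi_n(C)=W_n(C)+\int_Cd_n$. Since $n\beta^2\ell w^3=v$,

$$
V_n(A_nC)=\beta\ell w^2\,\Xi_n(C).\tag{A.8}
$$

Let $\varphi_n$ and $F_n$ represent $f_*$ and $\widehat f$ in the coordinates $(t,y)$, so that $U_{n,x}=F_n-\varphi_n$. Let $H^n$ be the criterion built from $\Xi_n$ and $\varphi_n$.

**Proof of Theorem 5.1.** *Step 1: consistency.* By Lemma B.1, for each $\epsilon>0$ we have $\sup_{\mathcal G}|V_n-V|\le\epsilon$ with probability at least $1-Ce^{-cn}$. On this event, $\int_{\widehat G\triangle G_*}|m|\le2\epsilon$.

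Since $m\ne0$ almost everywhere on $\mathcal R$, the convex sets $\widehat G\cap\mathcal R$ and $G_*\cap\mathcal R$ have a small symmetric difference. They are thus close in Hausdorff distance. In particular, away from the endpoints of the arc, $\widehat f$ is the lower boundary of $\widehat G$, is convex, and is uniformly close to $f_*$.

Take $S=\rho n^{1/7}$ with $\rho$ small and fixed. Assumption 5.1 gives $1/2\le\varphi_n''\le2$ and $1/2\le d_n/(y-\varphi_n)\le2$ on $\Pi(0,2S)$. For small $\epsilon$, we have $|F_n-\varphi_n|\le S^2$ on $[-8LS,8LS]$.

Every competitor on $[-4LS,4LS]$ lies between the end tangents and the chord. In the original coordinates it stays within $C\rho^2$ of $f_*$. Substituting it for the lower boundary of $\widehat G$ gives another member of $\mathcal G$. By (A.8), $F_n$ is $0$-optimal for $H^n$ on this interval.

*Step 2: tails.* Let $N_n$ be the supremum $N$ computed from $W_n$. Since $n\ell w\asymp n^{4/7}$, Lemma B.1 gives, for any fixed $c_0>0$ and $r_0\le r\le S$ with $r_0$ large,

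$$
\mathbb P(N_n(0,r)>c_0r^5)\le\exp\{-c\min(r^7,r^5n^{2/7})\}\le e^{-c'r^7}.
$$

Define $\varrho_n$ like $\varrho(0)$, using $N_n$ and only radii $r\le S$. A dyadic union bound shows that it satisfies (A.1). Lemma A.2 gives $|U_{n,x}|\le\varrho_n^2+1$ on $[-1,1]$, on the event of Step 1.

Finally, $|U_{n,x}|\le Cn^{2/7}$ always. For $z\le Cn^{2/7}$, the exceptional probability $Ce^{-cn}$ is at most $Ce^{-c'z^{7/2}}$. This proves part 1.

*Step 3: coupling.* Let $T=n^{c_1}$ and $\Pi_T=[-T,T]\times[-T^3,T^3]$. We show that, for small $c_1>0$, there is a white noise $W$ with

$$
\mathbb P\Big(\sup_{C\subset\Pi_T\text{ convex}}|\Xi_n(C)-\Xi(C)|>C_2/T\Big)\le C_2/T .\tag{A.9}
$$

Place a $k\times k$ grid on $\Pi_T$, with $k=\lceil T^{16}\rceil$. Let $C^\circ$ be the convex hull of the grid points in $C$. Then $|C\setminus C^\circ|=O(|\Pi_T|/k)$. By Lemma B.1, the expected suprema of $|W_n(C)-W_n(C^\circ)|$ and $|W(C)-W(C^\circ)|$ are $O(T^2k^{-1/4})=O(T^{-2})$.

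The lines through pairs of grid points cut $\Pi_T$ into $O(k^8)$ faces. Up to null sets, every $C^\circ$ is a union of faces. The vector of values of $W_n$ on the faces is a sum of independent centered vectors. The third moments of their norms add up to $O(T^4n^{-2/7})$. By Assumption 5.1, its covariance matrix $\Sigma$ differs entrywise from the diagonal matrix $\Sigma_0$ of face areas by $O(T^Cn^{-\gamma/7})$.

Apply Lemma B.3 and the operator norm inequality $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\|\Sigma-\Sigma_0\|^{1/2}$. For small $c_1$, they couple this vector with an $\mathcal N(0,\Sigma_0)$ vector within $\ell_1$-distance $1/T$, with probability $1-O(1/T)$. Extend the Gaussian vector to a white noise on the plane.

Assumption 5.1 also gives $|d_n-(y-q)|+|\varphi_n-q|=O(T^Cn^{-\gamma/7})$ on $\Pi_T$. This proves (A.9).

*Step 4: conclusion.* By part 1, Theorem 4.1 and a union bound, with probability $1-O(1/T)$ both $F_n$ and $\mathbb F$ are within $\log T$ of $q$ on $[-2T,2T]$. Every competitor for $F_n$ on $[-T,T]$ then has its graph in $\Pi_T$. By Step 1 and (A.9), $F_n$ is $O(1/T)$-optimal there for the Gaussian criterion $H$.

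Both functions are therefore $(T/2)$-admissible at each integer center in $[-A-1,A+1]$. Proposition A.4 gives $\sup_{|t|\le A}|F_n-\mathbb F|\le\varepsilon_{T/2}$, except with probability $C\varepsilon_{T/2}$. The Cauchy–Schwarz inequality and the two tail bounds yield

$$
\mathbb E\sup_{|t|\le A}|U_{n,x}-\mathbb U|\le C\varepsilon_{T/2}^{1/2}\le\exp\{-(\log n)^{1/60}\}
$$

for large $n$. This is part 2.

Locally uniform convergence of convex functions implies convergence of one-sided derivatives wherever the limit is differentiable. With Theorem 4.1(2), this gives the joint limit. The uniform rate follows from part 1 and a union bound over $O(n^{1/7})$ intervals. ∎

**Proof of Theorem 5.2.** Let $n'=\lfloor n/B\rfloor$ and $\xi_j(x)=(\widehat f_j(x)-f_*(x))/w_{n'}(x)$. These processes are i.i.d. over $j$. By Theorem 5.1, uniformly in $x$, they are sub-Gaussian, their standard deviation $s_n(x)$ tends to $\varsigma>0$, and

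$$
|\mathbb E\,\xi_j(x)|=o((\log n)^{-a})\quad\text{for every }a>0.\tag{A.10}
$$

*Part 1.* A product of atomless laws gives zero mass to the zero set of any nonzero polynomial. So the limiting sample variance is positive, and the limiting $t$-statistic has no atoms. The continuous mapping theorem applies.

*Part 2.* Use (A.10), Lyapunov's central limit theorem and the law of large numbers.

*Part 3.* Take a grid in $\mathcal I$ with spacing $n^{-2}$. Bernstein's inequality gives

$$
\max_{\rm grid}\Big|\frac{\widehat s}{w_{n'}s_n}-1\Big|=O_p\big(\sqrt{\log n/B}\big).
$$

With probability tending to one, all $\widehat f_j$ are convex and bounded on a neighborhood of $\mathcal I$. They then share a Lipschitz constant on $\mathcal I$. Replacing $\mathcal I$ by the grid thus changes $\sup|t_n|$ and $\sup|t_n^*|$ by $O_p(1/n)$.

Together with (A.10), this shows that the two suprema differ by $o_p((\log n)^{-1/2})$ from

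$$
\max_{\rm grid}\Big|\frac1{\sqrt B}\sum_j\frac{\xi_j-\mathbb E\xi_j}{s_n}\Big|
\qquad\text{and}\qquad
\max_{\rm grid}\Big|\frac1{\sqrt B}\sum_je_j\frac{\xi_j-\bar\xi}{s_n}\Big|,
$$

both of which are $O_p(\sqrt{\log n})$.

By Lemma B.4, the law of the first maximum and the conditional law of the second approach the law of the same Gaussian maximum in Kolmogorov distance. The anti-concentration bound in that lemma absorbs the $o_p((\log n)^{-1/2})$ errors. The coverage statement follows. The width is

$$
O_p\big(n^{-2/7}B^{-3/14}\sqrt{\log n}\big)=o_p(n^{-2/7}).\qquad∎
$$

### A.3 Proof for Section 6

**Proof of Theorem 6.1.** By Step 1 of the proof of Theorem 5.1, $\widehat G\triangle G_*$ lies in a thin neighborhood of $\partial G_*$, except with exponentially small probability. Cut this neighborhood by finitely many normal segments into pieces, each inside the rectangle of a regular arc. Divide each piece into vertical cells by $x_{j+1}=x_j+\ell_n(x_j)$.

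By (A.8), the cell starting at $x$ contributes $\beta\ell w^2H^n_{[0,1]}(F_n)$ to $V_n(\widehat G)-V_n(G_*)$. Its contribution to $V_0-V(\widehat G)$ is $\beta\ell w^2D_n$, where

$$
D_n=\int_0^1\!\int_{\varphi_n(t)}^{F_n(t)}d_n\,dy\,dt .
$$

Under the coupling above, (A.9) and continuity of $W$ show that $H^n_{[0,1]}(F_n)-H_{[0,1]}(\mathbb F)$ and $D_n-\frac12\int_0^1\mathbb U^2$ tend to zero in probability, uniformly in $x$.

As in (A.7), both $|H^n_{[0,1]}(F_n)|$ and $D_n$ are at most $C\varrho_n^5$ outside an event of exponentially small probability. That event is negligible, because $V_n$ and $V$ are bounded. The two expectations therefore converge uniformly to $\frac72\varsigma^2$ and $\frac12\varsigma^2$.

It remains to handle the cuts. By Theorem 5.1(1), the boundary error is $o(n^{-1/7})$ everywhere, except with probability $Ce^{-n^c}$. So the cuts affect only a bounded number of cells. Intersection with a half-plane preserves convexity, so those cells obey the same bound $C\varrho_n^5$. They contribute $O(n^{-5/7})$ in expectation.

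Summing over cells gives Riemann sums for

$$
\int\beta w_n^2\,dx=n^{-4/7}\int(v^4\kappa^2/\beta)^{1/7}dx .
$$

Since $\mathbb EV_n(G_*)=V_0$, both expansions follow. Finally, $V_n(\widehat G)-V_n(G_*)$ is nonnegative and has mean $o(n^{-1/2})$. The central limit theorem for $V_n(G_*)$ completes the proof. ∎

## B Auxiliary Results from the Literature

The convex subsets of a parallelogram $\Pi$ can be covered by $\exp(C\vartheta^{-1/2})$ brackets of area $\vartheta|\Pi|$ (Bronshtein, 1976; Dudley, 2014, Chapter 8). Combining this with the Gaussian entropy bound, Lemma 3.4.2 of van der Vaart and Wellner (1996), and the concentration inequalities of Borell and Talagrand gives the following. Suprema are over convex subsets of $\Pi$.

**Lemma B.1.** *(a) White noise has a version that is continuous on such sets and additive under cuts by lines. It satisfies*

$$
\mathbb P\big(\sup_A|W(A)|>(C+z)|\Pi|^{1/2}\big)\le e^{-z^2/2},\qquad 
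\mathbb E\sup_{|A\triangle A'|\le\vartheta|\Pi|}|W(A)-W(A')|\le C|\Pi|^{1/2}\vartheta^{1/4}.
$$

*(b) Let $\psi$ and $p$ be bounded, let $S_n(A)$ be the centered sum of $\psi_i\mathbf 1\{X_i\in A\}$, and let $k=n|\Pi|\ge1$. Then*

$$
\mathbb P\big(\sup_A|S_n(A)|>C\sqrt k+z\big)\le\exp\{-c\min(z^2/k,z)\}.
$$

*If $k\ge\vartheta^{-3/2}$, then also $\mathbb E\sup_{|A\triangle A'|\le\vartheta|\Pi|}|S_n(A)-S_n(A')|\le C\sqrt k\,\vartheta^{1/4}$.*

**Lemma B.2 (Cameron–Martin).** *For $\xi\in L_2(\mathbb R^2)$, the laws of $W$ and $W-\xi$ are within total variation distance $\|\xi\|_2$. Their likelihood ratio has second moment $e^{\|\xi\|_2^2}$. Hence, for every measurable $\mathcal A$,*

$$
\mathbb P(W-\xi\in\mathcal A)\ge\mathbb P(W\in\mathcal A)^2e^{-\|\xi\|_2^2}.
$$

**Lemma B.3 (Yurinskii's coupling; Pollard, 2002, Chapter 10).** *Let $\zeta_i$ be independent centered vectors in $\mathbb R^J$, and put $b=J\delta^{-3}\sum_i\mathbb E\|\zeta_i\|^3$. There is a centered Gaussian vector $Z$ with the covariance of $\sum_i\zeta_i$ such that*

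$$
\mathbb P\Big(\Big\|\sum_i\zeta_i-Z\Big\|>3\delta\Big)\le Cb\,(1+|\log b|/J).
$$

**Lemma B.4 (Chernozhukov, Chetverikov and Kato, 2017).** *Let $\zeta_1,\dots,\zeta_B$ be i.i.d. centered vectors in $\mathbb R^J$, $J\ge3$, whose coordinates have unit variance and are uniformly sub-exponential. Let $Z$ be centered Gaussian with the same covariance. Suppose $\log^7(JB)/B\to0$. Then, uniformly over hyperrectangles, the law of $B^{-1/2}\sum_j\zeta_j$ differs from that of $Z$ by $o(1)$, and the conditional law of $B^{-1/2}\sum_je_j(\zeta_j-\bar\zeta)$ differs from it by $o_p(1)$. Also,*

$$
\sup_t\mathbb P(t\le\|Z\|_\infty\le t+\epsilon)\le C\epsilon\sqrt{\log J}.
$$
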